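# Norm-free complexity of Bregman projection algorithms for split feasibility problems with bounded nonnegative variables

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 65K05, 90C25, 90C60

**Keywords:** Split feasibility problem; Bregman projection; CQ algorithm; Componentwise backward error; Oracle complexity

**Abstract.** Self-adaptive algorithms for the split feasibility problem avoid the operator norm in their step sizes. We show that Bregman projections can also remove it from the iteration count. Consider a consistent problem in which $C$ is a closed convex subset of a known box $[0,u]\subset\mathbb R^n$, $Q\subset\mathbb R^m$ is any closed convex set, and $A$ is any real matrix without zero rows. We seek $x\in C$ and $y\in Q$ with $|Ax-y|\le\varepsilon|A|(x+\delta u)$ componentwise. Let $d=m+n$. Up to powers of $\log(d/(\varepsilon\delta))$, our first algorithm uses $\sqrt d/\varepsilon$ Bregman projections, with linear additional work per projection. Our second algorithm uses $\sqrt{d/\varepsilon}$ projections, but also computes centroids. Both work with diagonal quadratic Bregman functions that change during the run. Conversely, for $A=I$, $\varepsilon=1/2$ and $\delta=1/n$, every deterministic algorithm needs $\Omega(\sqrt n/\log n)$ Bregman projections in the worst case, whatever Bregman functions it chooses. If it uses only metric projections, it needs $\Omega(n)$.

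## 1. Introduction

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be closed convex sets, and let $A$ be a real $m\times n$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point
$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$
Its standard solver is Byrne's CQ algorithm [2],
$$x_{k+1}=P_C\big(x_k-\alpha A^T(I-P_Q)Ax_k\big),\qquad 0<\alpha<2/\|A\|^2 .$$

Much later work has aimed to remove $\|A\|$ from this scheme. López et al. [3] did so with a step size of Polyak type. Liu, Li and Tan [4] replaced the metric projections by Bregman projections and gave a line search that needs neither $\|A\|$ nor additional projections. Their theorems concern strong convergence in Hilbert spaces and contain no rate. Their deblurring experiments suggest that changing the distance can help.

A step size that does not mention $\|A\|$ need not give a running time that is independent of $\|A\|$. Even the accelerated CQ algorithm guarantees only $\operatorname{dist}(Ax_k,Q)\le 2\|A\|\|x_0-x^*\|/(k+1)$; see [5]. This leads to the following question. *Can Bregman projections solve the SFP in a number of steps that does not depend on the size and scaling of $A$, and are they provably better than metric projections for this purpose?*

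The question requires a notion of accuracy that does not depend on units. We treat problems with bounded nonnegative variables, such as pixel values or beam intensities, so that $C\subset[0,u]$. Write $|A|$ for the matrix of absolute values. We call $(x,y)\in C\times Q$ an *$(\varepsilon,\delta)$-solution* if
$$|Ax-y|\le\varepsilon\,|A|(x+\delta u)\quad\text{componentwise}. \tag{1.2}$$
This is the componentwise backward error of Oettli and Prager [6], with a floor $\delta$ below which the variables need not be resolved. If $x\ge\delta u$, then (1.2) implies that $x$ solves (1.1) *exactly* for a matrix whose entries differ from those of $A$ by a relative amount of at most $2\varepsilon$ (Remark 1). We want bounds in which $1/\delta$ appears only through its logarithm.

The known methods fall into four groups. Put $d=m+n$.

- The accelerated bound above guarantees (1.2) only after a number of steps that grows like $1/(\varepsilon\delta)$.
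- Cutting-plane methods [7] depend logarithmically on the accuracy, but their number of steps is linear in the dimension.
- Path-following methods [8,9] take about $\sqrt d$ steps. Each step solves a linear system, or a quadratic program over the constraint set, whose condition number is not controlled.
- Width-independent methods reach relative accuracy in a number of steps polylogarithmic in $d$; see [10], the survey in [11], and the recent $1/\varepsilon$ bound of Diakonikolas and Kornowski [12] for packing and covering programs. These methods require explicit linear constraints with nonnegative coefficients.

We show that for general convex sets the correct dependence on the dimension is $\sqrt d$. Let $\Lambda=\log(d/(\varepsilon\delta))$. Assume that (1.1) is consistent, that $C\subset[0,u]$ for a known $u$, and that $A$ has no zero row. The entries of $A$ may have any sign and size. Our contributions are as follows.

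(i) An inertial Bregman projection algorithm finds an $(\varepsilon,\delta)$-solution in $O(\sqrt d\,\varepsilon^{-1}\Lambda^7)$ steps. A step consists of one Bregman projection onto each set and work linear in $d$ and in the number of nonzero entries of $A$ (Theorem 1).

(ii) A second algorithm, which also computes centroids, needs only $O(\sqrt{d/\varepsilon}\,\Lambda^{5/2})$ Bregman projections (Theorem 2).

(iii) For deterministic algorithms, neither exponent in $\sqrt{d/\varepsilon}$ can be lowered while the other is kept, even if arbitrary Bregman functions may be chosen adaptively (Theorem 3(i),(ii)).

(iv) Deterministic algorithms that use only metric projections need $\Omega(d)$ of them in the worst case, already for $A=I$, $\varepsilon=1/2$ and $\delta=1/n$ (Theorem 3(iii)).

Thus, at fixed relative accuracy, Bregman projections give deterministic algorithms a quadratic gain in the dimension over this lower bound, and no choice of Bregman functions improves on $\sqrt d$ by more than logarithms. To our knowledge, neither the upper bounds nor the $\sqrt d$ lower bound were known.

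Several ingredients come from earlier work. The outer loop of the first algorithm is short-step path following [8,9]. Letting the weights of the rows supply curvature in the variables is an idea from Sherman's area convexity [13]; see also [11]. Our addition is a potential along whose path every subproblem has condition number $O(\varepsilon^{-2})$ relative to a diagonal Bregman function. The second algorithm combines the centroid method [7], Tseng's correction step [14] and accuracy certificates [15]. Its inner estimate, Lemma 7, is in the spirit of work on mismatched geometry such as [16], and we claim no priority for that lemma. Among the lower bounds, Example 2 adapts a standard chain construction [7,17], and Example 3 ends with a sparsity argument familiar from conditional gradient methods [18].

Section 2 collects notation and two known results. Section 3 contains the algorithms and their analysis, and Section 4 the lower bounds. Section 5 lists what remains open.

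## 2. Preliminaries

Inequalities, absolute values, positive parts and quotients of vectors are taken componentwise. The Euclidean norm is $\|\cdot\|$, the metric projection onto $W$ is $P_W$, and $\mathbf 1$ is the vector of ones. Throughout,
$$S=|A|,\qquad d=m+n,\qquad \varepsilon,\delta\in(0,\tfrac12],\qquad \Lambda=\log\frac d{\varepsilon\delta}>2 .$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Arithmetic, including real powers, is exact.

**Definition 1.** For a strictly convex differentiable function $f$, the Bregman distance is $D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. The Bregman projection $\Pi_C^fz$ is the minimizer of $D_f(\cdot,z)$ over $C$. We call $f$ *diagonal* if $f(x)=\frac12\sum_ib_ix_i^2$ with all $b_i>0$.

**Remark 1.** Suppose that (1.2) holds and $x\ge\delta u$. Then
$$\tilde A=A+\operatorname{diag}\big((y-Ax)/(Sx)\big)S$$
satisfies $\tilde Ax=y\in Q$ and $|\tilde A-A|\le2\varepsilon|A|$.

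Define inertial parameters by $s_1=1$, $s_{l+1}=\frac12\big(1+\sqrt{1+4s_l^2}\big)$ and $\beta_l=(s_l-1)/s_{l+1}$.

**Lemma 1** ([5, Theorem 4.4]). *In a Euclidean space, let $M$ be convex with an $L_0$-Lipschitz gradient, and let $z^*$ minimize $M$ over a closed convex set $W$. Starting from $\tilde z^1=z^0$, put*
$$z^l=P_W\big(\tilde z^l-\nabla M(\tilde z^l)/L_0\big),\qquad \tilde z^{l+1}=z^l+\beta_l(z^l-z^{l-1}).$$
*Then $M(z^l)-M(z^*)\le2L_0\|z^0-z^*\|^2/(l+1)^2$.*

**Lemma 2** (Grünbaum's inequality; see [19]). *If a probability measure has a log-concave density, then every half-space containing its centroid has measure at least $1/e$.*

## 3. Algorithms and convergence analysis

Both algorithms are analyzed under the following conditions.

(A1) The matrix $A$ has no zero row.

(A2) The sets $C$ and $Q$ are closed and convex, and $C\subset[0,u]$ for a known vector $u>0$.

(A3) Problem (1.1) has a solution $x^*$.

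### 3.1. First type: a path-following Bregman projection algorithm

The algorithm lowers the floor in (1.2) by a factor $1-\theta$ at a time. We fix
$$p=\lceil100\Lambda\rceil,\quad \eta=e^{-p/2},\quad \alpha=\frac\varepsilon6,\quad \rho=\frac1{10p},$$
$$\mu=\frac1{40},\quad L=125p^2,\quad \kappa=\frac L\mu,\quad \theta=\frac{\rho}{320\kappa^2p\sqrt d}.$$
Then $p\ge200$ and $d/(\varepsilon\delta)\le e^{p/100}$. The substitutions $x\mapsto\eta x/u$ and $y\mapsto\eta y/(Su)$ preserve (1.2) and the class of diagonal Bregman functions. So in this subsection we may assume that
$$S\mathbf 1=\mathbf 1,\qquad u=\eta\mathbf 1 .$$

For $\omega=(\zeta,q_1,\dots,q_m)\in\mathbb R^n\times(\mathbb R^2)^m$ with $\zeta>0$, put
$$h_j=\sum_iS_{ji}\zeta_i^{1-1/p},\qquad \pi_{ji}=\frac{S_{ji}\zeta_i^{1-1/p}}{h_j},\qquad r_j=\frac{\|q_j\|}{h_j},\qquad w_j=h_jr_j^{2p}.$$
Note that $\sum_i\pi_{ji}=1$. Our potential is
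$$\Phi(\omega)=-\sum_i\log\zeta_i+\sum_j\Big[-p\log\Big(h_j^2-\frac{\|q_j\|^2}9\Big)+w_j\Big], \tag{3.1}$$
with $\Phi=+\infty$ unless $\zeta>0$ and all $r_j<3$. As a function of $(q_j,h_j)$, the bracket is the sum of a barrier for a second-order cone and the perspective of $\|\cdot\|^{2p}$. It is therefore convex, and it is nonincreasing in $h_j$. Since $h_j$ is concave in $\zeta$, the function $\Phi$ is convex.

We use the local norm
$$\|(\xi,\sigma)\|_\omega^2=\sum_ib_i\xi_i^2+\sum_jc_j\|\sigma_j\|^2,\qquad b_i=\frac{1+\sum_j(1+w_j)\pi_{ji}}{\zeta_i^2},\quad c_j=\frac{1+w_j}{h_j^2}. \tag{3.2}$$
For $t>0$ and $z=(x,y)$, let $\omega_t(z)$ be the point with
$$\zeta=x+t\mathbf 1,\qquad q_j=\Big(\frac{(Ax)_j-y_j}\alpha,\ y_j\Big).$$
The set $Z_t=\omega_t(C\times Q)$ is closed and convex.

---

**Algorithm 1** (Inertial path-following algorithm with Bregman projections)

**Step 1:** Set $z_0=(P_C0,P_Q0)$, $t_0=1/2$ and $k=0$.

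**Step 2:** Set $t_{k+1}=(1-\theta)t_k$ and $\omega=\omega_{t_{k+1}}(z_k)$. With the weights (3.2) at $\omega$, define $f(x)=\frac12\sum_ib_ix_i^2$, $g(y)=\frac12\sum_jc_jy_j^2$ and
$$M(z)=\langle\nabla\Phi(\omega),\omega_{t_{k+1}}(z)-\omega\rangle+\frac L2\|\omega_{t_{k+1}}(z)-\omega\|_\omega^2 .$$

**Step 3:** Set $\tilde z^1=z^0=z_k$, $\lambda=\alpha^2/(3L)$ and $J=\lceil5/\alpha\rceil$. For $l=1,\dots,J$, compute
$$x^l=\Pi_C^f(\nabla f)^{-1}\big(\nabla f(\tilde x^l)-\lambda\nabla_xM(\tilde z^l)\big),$$
$$y^l=\Pi_Q^g(\nabla g)^{-1}\big(\nabla g(\tilde y^l)-\lambda\nabla_yM(\tilde z^l)\big),$$
$$\tilde z^{l+1}=z^l+\beta_l(z^l-z^{l-1}),$$
where $z^l=(x^l,y^l)$ and $\tilde z^l=(\tilde x^l,\tilde y^l)$.

**Step 4:** Set $z_{k+1}=z^J$. If $t_{k+1}\le\delta\eta$, return $z_{k+1}$. Otherwise increase $k$ by one and go to Step 2.

---

**Remark 2.** The two terms in the bracket of (3.1) have different roles. The barrier makes short steps safe. The term $w_j$ keeps the iterates away from the boundary of the barrier's domain, where the subproblems would be ill-conditioned. This term can be large, but the strict concavity of $h_j$ then produces equally large curvature in the separate variables $\zeta_i$.

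Since $\delta\eta\ge2e^{-p}$, every $t_k$ lies in $[e^{-p},1/2]$. In the lemmas below, $t$ and $t'$ lie in this interval.

**Lemma 3.** *The function $\Phi$ attains its minimum $\Phi_t^*$ on $Z_t$. If $\omega=\omega_t(x,y)\in Z_t$ and $\Phi(\omega)\le\Phi_t^*+1$, then*
$$\sum_jw_j\le3dp^2,\qquad \max_jr_j\le2,\qquad |Ax-y|\le\varepsilon S(x+t\mathbf 1).$$

**Proof.** On $Z_t$ we have $e^{-p}\le\zeta_i\le1$. Hence
$$e^{-p}\le(S\zeta)_j\le h_j\le\min\{1,\ e(S\zeta)_j\}, \tag{3.3}$$
and every term of (3.1) is nonnegative. At $\omega_t(x^*,Ax^*)$ we have $\|q_j\|\le(Sx^*)_j\le h_j$. So the value of $\Phi$ there is at most
$$np+m\big(2p^2+p\log\tfrac98+1\big)\le3dp^2-1 .$$
The sublevel sets of $\Phi$ in $Z_t$ are compact, so the minimum is attained.

It follows that $\sum_jw_j\le\Phi(\omega)\le3dp^2$. Then $r_j^{2p}=w_j/h_j\le3dp^2e^p\le4^p$. Finally, $|(Ax)_j-y_j|\le\alpha\|q_j\|\le2e\alpha(S\zeta)_j\le\varepsilon(S\zeta)_j$. □

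For $\omega\in Z_t$, we measure the distance from the path by
$$E_t(\omega)=\sqrt{2\big(\Phi(\omega)-\Phi_t^*\big)/\mu}.$$
We call $\omega$ *centered* if $E_t(\omega)\le\rho/5$. Lemma 3 applies to every centered point.

**Lemma 4.** *Let $\omega\in Z_t$ be centered. If $\|\omega'-\omega\|_\omega\le\rho$, then $\Phi(\omega')<\infty$ and*
$$\mu\|v\|_\omega^2\le\langle\nabla^2\Phi(\omega')v,v\rangle\le L\|v\|_\omega^2\quad\text{for all }v. \tag{3.4}$$
*Moreover, a minimizer $\omega^*$ of $\Phi$ on $Z_t$ satisfies $\|\omega^*-\omega\|_\omega\le E_t(\omega)$.*

**Proof.** We use two claims.

**Claim 1.** *At $\omega'$ we have $r_j'\le5/2$ and $h_j'\le1.01$, and $\frac14\|\cdot\|_\omega^2\le\|\cdot\|_{\omega'}^2\le4\|\cdot\|_\omega^2$.*

By (3.2), $|\zeta_i'-\zeta_i|\le\rho\zeta_i$ and $\|q_j'-q_j\|\le\rho h_j$. Hence $|h_j'-h_j|\le\rho h_j$ and
$$|r_j'-r_j|\le\frac{\rho(1+r_j)}{1-\rho}\le\frac1{2p}.$$
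Therefore $(r_j')^{2p}\le e(1+r_j^{2p})$, and the same holds with $r_j$ and $r_j'$ exchanged. As $h_j\le1$, the numbers $1+w_j$ and $1+w_j'$ differ by a factor of at most $3.8$. The remaining factors in each term of (3.2) change by at most $1.01$ in total. This proves the claim.

**Claim 2.** *At any point with all $r_j\le5/2$ and $h_j\le1.01$, the Hessian of $\Phi$ lies between $1/9$ and $31p^2$ times the squared local norm at that point.*

We differentiate twice in the direction $v=(\xi,\sigma)$. The first sum in (3.1) contributes $\sum_i\xi_i^2/\zeta_i^2$. Fix a row, drop its index, and put
$$a^2=\sum_i\pi_i\xi_i^2/\zeta_i^2,\qquad s=\|\sigma\|/h .$$
This row contributes $(1+w)(a^2+s^2)$ to the squared norm. The derivatives of $h$ satisfy $|\dot h|\le ha$ and $\ddot h=-\frac1p(1-\frac1p)ha^2$. The second derivative of the bracket in (3.1) is a sum $T_1+T_2+T_3$, as follows.

The term containing $\ddot h$ is
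$$T_1=\Big(1-\frac1p\Big)\Big[\frac2{1-r^2/9}+\Big(2-\frac1p\Big)w\Big]a^2,$$
so $(1+w)a^2\le T_1\le7(1+w)a^2$.

The term $T_2$ comes from the Hessian of the barrier. In the variables $(h,q/3)$, the Hessian of $-\log(h^2-\|q\|^2/9)$ has eigenvalues $2/(h\pm\|q\|/3)^2$ and $2/(h^2-\|q\|^2/9)$. They lie between $1/(2h^2)$ and $72/h^2$. Hence
$$s^2\le ps^2/18\le T_2\le72p(a^2+s^2)\le p^2(a^2+s^2).$$

The term $T_3$ comes from the Hessian of the perspective $h\varphi(q/h)$, where $\varphi=\|\cdot\|^{2p}$. It equals $h\langle\nabla^2\varphi(q/h)\tau,\tau\rangle$ with $\tau=\sigma/h-\dot hq/h^2$. The eigenvalues of $\nabla^2\varphi(q/h)$ are $2pr^{2p-2}$ and $2p(2p-1)r^{2p-2}$. Since $r^2\le2p$ and $r^{2p-2}\le1+r^{2p}$,
$$w\|\tau\|^2\le T_3\le4p^2(h+w)\|\tau\|^2 .$$

Finally, $\big|\|\tau\|-s\big|\le\frac52a$. This gives $\|\tau\|^2\le\frac{29}4(a^2+s^2)$ and $a^2+s^2\le9(a^2+\|\tau\|^2)$. Adding the three estimates proves the claim.

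Claims 1 and 2 give (3.4). For the last assertion, let $\ell=\min\{\rho,\|\omega^*-\omega\|_\omega\}$. On the segment from $\omega$ to $\omega^*$, the function $\Phi$ is nonincreasing, and it is $\mu$-strongly convex on the initial part of length $\ell$. So it decreases by at least $\mu\ell^2/2$. Thus $\ell\le E_t(\omega)<\rho$, as required. □

The next lemma shows that lowering the floor moves the iterate only slightly away from the path. The factor $\sqrt d$ enters here.

**Lemma 5.** *Let $z\in C\times Q$, $E_t(\omega_t(z))\le\rho/10$ and $t'=(1-\theta)t$. Then*
$$E_{t'}(\omega_{t'}(z))\le\Big(1+\frac1{16\kappa}\Big)\frac\rho{10}.$$

**Proof.** Write $\omega=\omega_t(z)$, $E=E_t(\omega)$ and $\Delta=(-\theta t\mathbf 1,0)$. Then $\omega_{t'}(z)=\omega+\Delta$ and $Z_{t'}=Z_t+\Delta$. Since $\zeta_i\ge t$, Lemma 3 gives
$$\|\Delta\|_\omega^2\le\theta^2\Big(d+\sum_jw_j\Big)\le4\theta^2dp^2 .$$
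Hence $D:=\kappa\|\Delta\|_\omega\le\rho/(160\kappa)$.

Let $\omega+v\in Z_t$ with $\|v\|_\omega\le\rho/2$, and put $\ell=\|\omega+v-\omega^*\|_\omega$. By Lemma 4, $\|v\|_\omega\le\ell+E$ and
$$\Phi(\omega+v)-\Phi(\omega)\ge\frac\mu2(\ell^2-E^2).$$
By (3.4), translating both arguments by $\Delta$ changes the left side by at most $L\|\Delta\|_\omega\|v\|_\omega\le\mu D(\ell+E)$. Therefore
$$\Phi(\omega+\Delta+v)-\Phi(\omega+\Delta)\ge\frac\mu2\big[(\ell-D)^2-(E+D)^2\big]. \tag{3.5}$$
If $\|v\|_\omega=\rho/2$, then $\ell-D\ge3\rho/10>E+D$, so the right side is positive. By convexity, the left side is then positive for all feasible $v$ with $\|v\|_\omega\ge\rho/2$. Thus (3.5) gives $E_{t'}(\omega+\Delta)\le E+D$. □

**Lemma 6.** *If the point $\omega$ in Step 2 is centered, then, with $t=t_{k+1}$,*
$$E_t(\omega_t(z_{k+1}))\le\Big(1-\frac1{16\kappa}\Big)E_t(\omega).$$

**Proof.** Since $\zeta_i\le\zeta_i^{1-1/p}$, the Cauchy–Schwarz inequality gives
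$$(Ax)_j^2\le h_j^2\sum_i\pi_{ji}x_i^2/\zeta_i^2\quad\text{for all }x\in\mathbb R^n .$$
Hence $\sum_jc_j(Ax)_j^2\le\sum_ib_ix_i^2$. Put $\|z\|_*^2=2f(x)+2g(y)$. The Hessian of $M$ is the quadratic form
$$L\Big(\|z\|_*^2+\alpha^{-2}\sum_jc_j\big((Ax)_j-y_j\big)^2\Big),$$
which therefore lies between $L\|z\|_*^2$ and $3L\alpha^{-2}\|z\|_*^2$.

Step 3 is the iteration of Lemma 1 for the norm $\|\cdot\|_*$. Let $M^*=\min_{C\times Q}M$, and note that $M(z_k)=0$. Lemma 1 and strong convexity give
$$M(z_{k+1})-M^*\le\frac{12}{\alpha^2(J+1)^2}(-M^*),\qquad\text{so}\qquad M(z_{k+1})\le M^*/2 .$$

Let $\Gamma=\Phi(\omega)-\Phi_t^*$. We evaluate the model at the point corresponding to $\omega+(\omega^*-\omega)/(2\kappa)$. Convexity and Lemma 4 give
$$M^*\le-\frac\Gamma{2\kappa}+\frac{\kappa\Gamma}{4\kappa^2}=-\frac\Gamma{4\kappa}.$$
Thus $v=\omega_t(z_{k+1})-\omega$ satisfies
$$\langle\nabla\Phi(\omega),v\rangle+\frac L2\|v\|_\omega^2\le-\frac\Gamma{8\kappa}. \tag{3.6}$$

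Suppose that $\|v\|_\omega>\rho$. By (3.4) and (3.6), the feasible step $\rho v/(2\|v\|_\omega)$ would decrease $\Phi$ by at least $L\rho^2/8>\Gamma$, which is impossible. So $\|v\|_\omega\le\rho$. Now (3.4) and (3.6) give $\Phi(\omega+v)-\Phi_t^*\le(1-\frac1{8\kappa})\Gamma$. Taking square roots finishes the proof. □

**Theorem 1.** *Under (A1)–(A3), Algorithm 1 returns an $(\varepsilon,\delta)$-solution after $O(\sqrt d\,\varepsilon^{-1}\Lambda^7)$ Bregman projections with diagonal Bregman functions. For each projection it uses $O(1)$ products with $A$, $A^T$, $|A|$ and $|A|^T$, and $O(d)$ further operations.*

**Proof.** We first check the starting point. Since $\|P_Q0\|\le\|Ax^*\|\le\eta\sqrt m$, at $\omega_{1/2}(z_0)$ we have $\|q_j\|\le3\eta\sqrt m/\alpha$ and $h_j\ge1/2$. Hence $r_j\le e^{-p/3}$. Write
$$\Phi=-\sum_i\log\zeta_i-2p\sum_j\log h_j+\sum_j\big[-p\log(1-r_j^2/9)+w_j\big].$$
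On $Z_{1/2}$, the first two sums together vary by at most $(n+2pm)\log(1+2\eta)\le4dp\eta$. The third sum is nonnegative, and at the starting point it is at most $2dpe^{-2p/3}$. Therefore
$$\Phi(\omega_{1/2}(z_0))-\Phi_{1/2}^*\le6dpe^{-p/3}\le\mu\rho^2/200 .$$
This says that $E_{t_0}(\omega_{t_0}(z_0))\le\rho/10$.

By Lemmas 5 and 6 and induction, $E_{t_k}(\omega_{t_k}(z_k))\le\rho/10$ for all $k$. At termination $t_k\mathbf 1\le\delta u$, so Lemma 3 gives (1.2). There are at most $1+p/\theta=O(\sqrt d\,p^7)$ outer iterations, each with $2J=O(1/\varepsilon)$ projections. The formulas for $\nabla\Phi$, $\nabla M$ and (3.2) give the stated cost. □

**Remark 3.** If $C$ and $Q$ are boxes, the projections are coordinatewise clippings. Theorem 1 then solves a consistent system of linear inequalities in bounded nonnegative variables, with coefficients of any sign, to accuracy (1.2). If $A$ has $\operatorname{nnz}(A)$ nonzero entries, the total cost is $O\big((\operatorname{nnz}(A)+d)\sqrt d\,\varepsilon^{-1}\Lambda^7\big)$ operations, and no linear system is solved.

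### 3.2. Second type: a Bregman projection algorithm with centroid cuts

The second algorithm halves the floor in each phase. It uses the original, unscaled data. For $v>0$, put
$$G(v)=\frac{\mathbf 1}v+S^T\frac{\mathbf 1}{Sv}.$$
Each component of $G$ is positive, convex and homogeneous of degree $-1$, and $\langle G(v),v\rangle=d$. We fix
$$K=\lceil\log_2(1+1/\delta)\rceil,\qquad \nu=\varepsilon/K,\qquad R=10d,\qquad \gamma=\sqrt{\nu d}.$$
Let $N$ be the least positive integer with $N\ge12(R/\gamma)\log(3N)$, and let $\sigma=\gamma/(4\log(3N))$. Let $\mathbb P$ be the probability measure on $\mathbb R^{n+2m}$ with density proportional to $e^{-\|z\|_1/\sigma}$.

---

**Algorithm 2** (Rescaled Bregman projection algorithm with centroid cuts)

**Step 1:** Set $v_0=u$ and $k=1$.

**Step 2:** With $v=v_{k-1}$, put $U=\operatorname{diag}\big(\sqrt{v/G(v)}\big)$, $V=\operatorname{diag}(Sv)$ and $B=V^{-1}AU$. Define $W=U^{-1}C\times V^{-1}Q\times\mathbb R^m$ and
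$$F(\hat x,\hat y,\lambda)=\big(B^T\lambda-\nu UG(v+U\hat x_+),\ -\lambda,\ \hat y-B\hat x\big).$$

**Step 3:** Set $H_1=\mathbb R^{n+2m}$. For $l=1,\dots,N$, let $c_l$ be the centroid of $\mathbb P$ restricted to $H_l$, and compute
$$z_l=P_W\big(c_l-\tfrac14F(c_l)\big),\qquad a_l=4(c_l-z_l)-F(c_l)+F(z_l),$$
$$H_{l+1}=\{z\in H_l:\langle a_l,z-c_l\rangle\le0\}.$$

**Step 4:** Choose a probability vector $(\vartheta_l)$ that minimizes
$$\sum_l\vartheta_l\langle a_l,z_l\rangle+R\Big\|\sum_l\vartheta_la_l\Big\|_\infty .$$
Write $\sum_l\vartheta_lz_l=(\hat x,\hat y,\lambda)$. Set $x_k=U\hat x$, $y_k=V\hat y$ and $v_k=(v_{k-1}+x_k)/2$.

**Step 5:** If $k<K$, increase $k$ by one and go to Step 2. Otherwise return
$$(x,y)=\frac1{2^K-1}\sum_{k=1}^K2^{k-1}(x_k,y_k).$$

---

One evaluation of $P_W$ amounts to one evaluation each of $\Pi_C^f$ and $\Pi_Q^g$, where $f(x)=\frac12\|U^{-1}x\|^2$ and $g(y)=\frac12\|V^{-1}y\|^2$. By Lemma 2, every $H_l$ has positive measure, so the centroids exist.

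**Lemma 7.** *In each phase, $\sum_l\vartheta_l\langle F(z_l),z_l-z\rangle\le\gamma^2$ for all $z\in W$ with $\|z\|_1\le R$.*

**Proof.** The Cauchy–Schwarz inequality gives, for all $x$,
$$\sum_i\frac{x_i^2}{v_i^2}+\sum_j\frac{(S|x|)_j^2}{(Sv)_j^2}\le\sum_i\frac{G_i(v)}{v_i}x_i^2=\|U^{-1}x\|^2. \tag{3.7}$$
Hence $\|B\|\le1$. At any $v'\ge v$, the Jacobian of $-G$ is positive semidefinite, and its quadratic form is at most the left side of (3.7). So $\hat x\mapsto UG(v+U\hat x_+)$ is nonexpansive, and $F$ has Lipschitz constant at most $\sqrt2+\nu\le2$. Expanding $\|a_l-4(c_l-z_l)\|^2\le4\|c_l-z_l\|^2$ gives
$$\langle a_l,c_l-z_l\rangle\ge\|a_l\|^2/8. \tag{3.8}$$

Suppose that some $z$ with $\|z\|_1\le R$ satisfies $\langle a_l,z_l-z\rangle>\gamma^2$ for every $l$. Then all $a_l$ are nonzero, and (3.8) gives
$$\langle a_l,c_l-z\rangle\ge\gamma^2+\|a_l\|^2/8\ge\gamma\|a_l\|/2 .$$
Let $X$ have law $\mathbb P$. For a unit vector $a$,
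$$\mathbb E\,e^{\langle a,X\rangle/(2\sigma)}=\prod_i(1-a_i^2/4)^{-1}\le4/3 .$$
So $\langle a,X\rangle>\gamma/2$ has probability at most $4/(9N)$. It follows that $z+X\in H_{N+1}$ with probability at least $1/2$.

The density of $z+X$ is at most $e^{R/\sigma}$ times that of $X$. With Lemma 2, this gives
$$\tfrac12\le e^{R/\sigma}\,\mathbb P(H_{N+1})\le e^{N/3}(1-1/e)^N\le e^{-N/10}.$$
This is false because $N\ge12$.

No such $z$ exists, so the minimax theorem shows that the minimum in Step 4 is at most $\gamma^2$. That is, $\sum_l\vartheta_l\langle a_l,z_l-z\rangle\le\gamma^2$ whenever $\|z\|_1\le R$. Finally, $a_l-F(z_l)$ is normal to $W$ at $z_l$. Hence $\langle F(z_l),z_l-z\rangle\le\langle a_l,z_l-z\rangle$ for $z\in W$. □

**Lemma 8.** *If $\langle G(v_{k-1}),x^*\rangle\le4d$, then*
$$|Ax_k-y_k|\le\nu Sv_{k-1}\qquad\text{and}\qquad\langle G(v_k),x^*\rangle\le4d .$$

**Proof.** Write $v=v_{k-1}$. Since $1/v_i\le G_i(v)$, we have $\|U^{-1}x^*\|_1\le\langle G(v),x^*\rangle\le4d$. Also,
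$$\|V^{-1}Ax^*\|_1\le\sum_j\frac{(Sx^*)_j}{(Sv)_j}\le4d .$$
So Lemma 7 applies to $z=(U^{-1}x^*,V^{-1}Ax^*,\lambda)$ for every $\lambda$ with $\|\lambda\|_1\le2d$.

Write $z_l=(U^{-1}x^l,V^{-1}y^l,\lambda^l)$, where $x^l\in C$. The terms containing $\lambda^l$ cancel, leaving
$$\langle F(z_l),z_l-z\rangle=\langle\lambda,V^{-1}(Ax^l-y^l)\rangle+\nu\langle G(v+x^l),x^*-x^l\rangle .$$
We average over $l$, using $\langle G(v+x^l),x^l\rangle\le d$ and the convexity of $\langle G(\cdot),x^*\rangle$. Maximizing over $\lambda$ then gives
$$2d\,\|V^{-1}(Ax_k-y_k)\|_\infty+\nu\langle G(v+x_k),x^*\rangle\le2\nu d .$$
Both terms on the left are nonnegative, and $G(v_k)=2G(v+x_k)$. The two assertions follow. □

**Theorem 2.** *Under (A1)–(A3), Algorithm 2 returns an $(\varepsilon,\delta)$-solution after $O(\sqrt{d/\varepsilon}\,\Lambda^{5/2})$ Bregman projections with diagonal Bregman functions. The number of products with $A$, $A^T$, $|A|$ and $|A|^T$ is of the same order.*

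**Proof.** We have $\langle G(v_0),x^*\rangle\le\langle G(u),u\rangle=d$, so Lemma 8 applies in every phase. The output belongs to $C\times Q$ by convexity. The vectors
$$2^kv_k=u+\sum_{i\le k}2^{i-1}x_i$$
are nondecreasing in $k$. Therefore
$$|Ax-y|\le\frac\nu{2^K-1}\sum_{k=1}^KS\big(2^{k-1}v_{k-1}\big)\le\frac{\nu K}{2^K-1}S\big(2^Kv_K\big)=\varepsilon S\Big(x+\frac u{2^K-1}\Big).$$
This implies (1.2). The number of projections is $2KN$, where $K=O(\Lambda)$ and $N=O(\sqrt{dK/\varepsilon}\,\Lambda)$. □

**Remark 4.** Theorem 2 counts accesses to $C$, $Q$ and $A$. It does not count the work of computing the centroids or of solving the linear program in Step 4.

## 4. Worst-case examples

In this section $m=n$, $A=I$ and $u=\mathbf 1$. An algorithm learns about $C$ and $Q$ through *calls*. In a call, it names one of the sets and a lower semicontinuous function $\varphi:\mathbb R^n\to(-\infty,\infty]$, and it receives a minimizer of $\varphi$ over that set. It must succeed whichever minimizer is returned. All other computation is free.

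Taking $\varphi=D_f(\cdot,z)$ gives the Bregman projection. The model thus covers every choice of Bregman functions, step sizes, line searches and inertial terms.

**Theorem 3.** *Let $\varepsilon\le1/2$ and $\delta\le1/n$. Suppose that a deterministic algorithm returns an $(\varepsilon,\delta)$-solution after at most $T$ calls for every pair of intersecting polytopes $C,Q\subset[0,1]^n$. Then:*

*(i) $T\ge c\sqrt n/\log n$ for all large $n$, where $c>0$ is an absolute constant;*

*(ii) $6T+5\ge\min\{n,1/(8\varepsilon)\}$;*

*(iii) if every call is a metric projection and $n\ge4$ is even, then $T\ge n/16$.*

Examples 1–3 prove the three parts in turn. In each, the sets are built while the algorithm runs, and we check that every answer is correct for the final sets. We use the fact that (1.2) implies
$$x\le2y+\delta\mathbf 1. \tag{4.1}$$

**Example 1** (proof of (i)). Let $N=\lfloor\sqrt n/10\rfloor$, $\tau=1/(5N)$ and $J=\lceil\log_2(1/\tau)\rceil$. We show that the algorithm fails if
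$$TJ+1+2(T+1)\log(N+1)<N. \tag{4.2}$$

*The sets.* Fix $N$ disjoint groups of coordinates, each consisting of $50N$ disjoint pairs. We process the groups in order. A group is either *skipped* or *used*. In a used group $l$, we select one pair and label its members $a_l$ and $e_l$. Sums over $s$ below run over used groups only.

Initially $C=[0,1]^n$, and $Q$ consists of the points of $[0,1]^n$ whose coordinates sum to at most $1$ in each group. A used group $l$ adds the constraints
$$x_{a_l}+\sum_{s\le l}x_{e_s}\ge1-l\tau\ \text{ to }C,\qquad\sum_{s\le l}y_{e_s}\le l\tau\ \text{ to }Q. \tag{4.3}$$
The vector equal to $1$ at all the $a_l$ and to $0$ elsewhere always lies in $C\cap Q$. The sets only shrink, so a minimizer remains a minimizer as long as it remains feasible.

*Calls to $Q$.* We return a minimizer $y$ over the current $Q$ and *record* it, with a budget $\sigma_y=\tau$.

*Processing a group.* Let $P=\sum_y\tau/\sigma_y$, the sum being over recorded points. If $P>1$, we skip the group and add $\tau$ to every budget.

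If $P\le1$, we use the group. For a pair $\{i,i'\}$, put $\chi_y=(y_i+y_{i'})/\sigma_y$. By averaging over the $50N$ pairs, we can select one with
$$\sum_y\chi_y\le\frac{P}{50N\tau}=\frac P{10}.$$
We then replace each budget by $\sigma_y-y_i-y_{i'}+\tau=(1-\chi_y)\sigma_y+\tau$. This step does not depend on how the pair is labeled.

Budgets never fall below $\tau$. Suppose that $y$ was recorded after $k$ groups had been processed, and let $l>k$ be used. Then $\sum_{k<s\le l}(y_{a_s}+y_{e_s})\le(l-k)\tau$. Also $\sum_{s\le k}y_{e_s}\le k\tau$, because $y$ was feasible when recorded. Hence
$$y_{a_l}+\sum_{s\le l}y_{e_s}\le l\tau. \tag{4.4}$$
In particular, recorded points stay in $Q$.

*Few groups are skipped.* Consider $\Psi=\sum_y\log(\sigma_y/\tau)$. Recording a point does not change $\Psi$. A skipped group increases it by
$$\sum_y\log(1+\tau/\sigma_y)\ge P/2>1/2 .$$
A used group increases it by at least
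$$\sum_y\big[\log(1-\chi_y)+\log(1+\tau/\sigma_y)\big]\ge-P/5+P/2\ge0 .$$
At most $T+1$ points will be recorded, and $\sigma_y\le(N+1)\tau$. So at most $2(T+1)\log(N+1)$ groups are skipped.

*Calls to $C$.* Given $\varphi$, we process groups until $J$ new ones are used. Their pairs can be labeled in $2^J$ ways, which gives $2^J$ candidates for $C$. Let $x$ minimize $\varphi$ over the union of these candidates. We label each new pair so that $x_{e_l}\ge x_{a_l}$.

This labeling maximizes the left side of every new constraint on $C$ at $x$. So $x$ is feasible for it, and hence optimal for it. We return $x$.

To see that $x$ stays in $C$, put $D_l=1-l\tau-\sum_{s\le l}x_{e_s}$. Let $l$ be a newly used group and $l'$ the previous used group, with $D_{l'}=1$ if there is none. Then
$$D_l\le x_{a_l}\le x_{e_l}\le D_{l'}-D_l,$$
so $D_l\le D_{l'}/2$. For the last new group, $D_l\le2^{-J}\le\tau$. Thus $\sum_{s\le l}x_{e_s}\ge1-(l+1)\tau$, and $x$ satisfies every later constraint in (4.3).

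*The output.* Let $(x,y)$ be the output. If $y$ is not in the current $Q$, the algorithm has failed. Otherwise we record $y$ and process groups until one more, say $l$, is used, and we label its pair arbitrarily. By (4.2), the groups do not run out.

If $x$ lies in the final $C$ and (4.1) holds, then (4.3) and (4.4) give
$$\frac45\le x_{a_l}+\sum_{s\le l}x_{e_s}\le\frac25+(N+1)\delta<\frac45 .$$
This contradiction proves (i). □

The other two examples use the following observation.

**Lemma 9.** *Let $v_1,\dots,v_s\in\mathbb R^k$ be orthonormal, with $\|v_1+\dots+v_s\|_\infty\le2$. Given fewer than $k-2s$ further vectors, there is a unit vector $v_{s+1}$, orthogonal to them and to $v_1,\dots,v_s$, with $\|v_1+\dots+v_{s+1}\|_\infty\le2$.*

**Proof.** At most $s$ coordinates of $v_1+\dots+v_s$ exceed $1$ in absolute value. We require $v_{s+1}$ to vanish on them. Together with the orthogonality conditions, this makes fewer than $k$ homogeneous linear conditions. □

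**Example 2** (proof of (ii)). Suppose that $k=6T+5\le n$. By inserting unused calls, we may assume that there are $2T$ calls, the odd ones to $Q$ and the even ones to $C$. Write $\bar z=z-\frac12\mathbf 1$. Using Lemma 9, we choose orthonormal vectors $v_1,\dots,v_{2T+2}$ supported on the first $k$ coordinates. Each is orthogonal to $\bar z$ for all answers $z$ given before it is chosen.

Start with $C=\{z\in[0,1]^n:\langle v_1,\bar z\rangle=1/4\}$ and $Q=[0,1]^n$. At call $t$, choose $v_{t+1}$, add the constraint
$$\langle v_{t+1}-v_t,\bar z\rangle=0 \tag{4.5}$$
to the named set, and return a minimizer. The later constraints on that set involve only $v_s$ with $s\ge t+2$, so the answer stays feasible.

Given the output $(x,y)$, choose $v_{2T+2}$ orthogonal also to $\bar x$ and $\bar y$. Add (4.5) with $t=2T+1$ to $Q$. The point $\frac12\mathbf 1+\frac14\sum_sv_s$ lies in both sets.

If $(x,y)$ is an $(\varepsilon,\delta)$-solution, then $\|x-y\|_\infty\le2\varepsilon$. Following the constraints from $v_1$ to $v_{2T+2}$ gives
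$$\frac14\le\sum_{t=1}^{2T+1}|\langle v_t,x-y\rangle|\le\sqrt{2T+1}\cdot2\varepsilon\sqrt k\le2\varepsilon k .$$
This proves (ii). □

**Example 3** (proof of (iii)). Let $n=2k$, and suppose that $T<k/8$. Fix
$$Q=\{y\in[0,1]^n:y_i\le1/(4k)\text{ for }i\le k\}.$$
Calls to $Q$ are answered directly. We may assume that exactly $T$ calls go to $C$. We describe $C$ in the coordinates $\hat z=(z',z'')\in\mathbb R^k\times\mathbb R^k$ defined by $z=(0,\frac12\mathbf 1)+\hat z/8$. This change of coordinates preserves metric projections.

Let $q=(q',q'')$ be the point to be projected at the $t$-th call to $C$. Choose $i_t\notin\{i_1,\dots,i_{t-1}\}$ to maximize $q'_i$. By Lemma 9, choose $v_t$ orthogonal to the second blocks of the first $t$ query points. Put
$$s_t=2(v_1+\dots+v_{t-1})+v_t,\qquad p_t=(\mathbf e_{i_t},s_t),$$
where $\mathbf e_i$ is a standard basis vector. We return the projection $\hat z=\sum_{r\le t}\lambda_rp_r$ of $q$ onto $\operatorname{conv}\{p_1,\dots,p_t\}$.

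Given the output $(x,y)$, choose $v_{T+1}$ orthogonal to the second blocks of all the queries and to $x''$. Put $p_{T+1}=(w,s_{T+1})$, where $w$ is the uniform probability vector on the indices other than $i_1,\dots,i_T$. Let $C=\operatorname{conv}\{p_1,\dots,p_{T+1}\}$. Since $\|s_t\|_\infty\le4$, this set lies in $[0,1]^n$ in the original coordinates. Its last vertex lies in $Q$.

We check the answer $\hat z$ to call $t$ against a later vertex $p_r$. By the choice of $i_t$, the first block contributes at least $-\lambda_t$ to $\langle\hat z-q,p_r-p_t\rangle$. By orthogonality, the second block contributes exactly $\lambda_t$. Therefore
$$\langle\hat z-q,p_r-\hat z\rangle\ge\langle\hat z-q,p_t-\hat z\rangle\ge0,$$
and $\hat z$ is the projection of $q$ onto the final $C$.

If $x\in C$, then its coefficient on $p_{T+1}$ is $\langle x'',v_{T+1}\rangle=0$. So $T\ge1$, and $x_i\ge1/(8T)>1/k$ for some $i\le k$. But $y\in Q$ and (4.1) give $x_i\le1/(2k)+\delta\le1/k$. This contradiction proves (iii). □

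**Remark 5.** Suppose that a deterministic algorithm always succeeds with $d^a\varepsilon^{-b}\Lambda^{O(1)}$ Bregman projections. Part (i) forces $a\ge1/2$. Part (ii) with $\varepsilon=1/n$ forces $a+b\ge1$. Theorem 2 attains equality in both.

## 5. Conclusion

For consistent split feasibility problems with bounded nonnegative variables, the componentwise accuracy (1.2) can be reached with a number of Bregman projections that does not depend on the entries of the matrix. For $m=n$, fixed $\varepsilon\le1/2$ and $\delta=1/n$, the deterministic worst-case number is $\sqrt n$ up to logarithmic factors. Diagonal Bregman functions attain it, while metric projections need at least a constant multiple of $n$.

The results are finite-dimensional, and we have not optimized the constants or tested the algorithms numerically. Three questions remain open:

- What is the exact complexity when $1/d\ll\varepsilon\ll1$?
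- Can randomization beat $\sqrt d$?
- Can the rate of Algorithm 2 be reached with steps as cheap as those of Algorithm 1?
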